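\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\FF{\mathcal{F}}
\def\DD{\mathcal{D}}
\def\TT{\mathcal{T}}

\begin{document}
\title{A short proof of an upper bound on the dimension of the EU Council's Lisbon voting system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cheung \& Ng (2019) proved that the Lisbon voting system of the Council of the European Union has dimension at most $24$ for the populations of 2014, at most $25$ for those of 2016--2018, and at most $1362$ for those of 2018 without the United Kingdom. We give one short argument which yields the bound $8$ for each of these four years, with or without the United Kingdom. It needs no computer and no enumeration of coalitions: it suffices to compare three sums, each of at most three populations, with $35\%$ of the total. For the 2014 data the bound $8$ is known to be sharp, and it was first obtained by Ley, Merkert \& Strautz (2026) through a computer search.
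\end{abstract}

\section{Introduction}
Under the Treaty of Lisbon, a proposal in the Council of the European Union (EU) needs the support of $55\%$ of the member states and $65\%$ of the population, except that fewer than four states can never block it. This exception makes it hard to find the dimension of the system, that is, the least number of weighted games whose intersection it is. For the 2014 populations, Kurz \& Napel (2016) placed the dimension between $7$ and $13368$. Chen, Cheung \& Ng (2019) lowered the upper bound to $24$, and obtained $25$ for 2016--2018 and $1362$ for 2018 without the United Kingdom (UK). Their proof requires two families of exceptional coalitions to be computed for each data set. Kober \& Weltge (2021) raised the lower bound for 2014 to $8$. Ley, Merkert \& Strautz (2026) then showed that the dimension equals $8$ for the data of 2014, 2020, 2021 and 2026. They find their weighted games by integer programming and hypergraph colouring, and verify them by computer.

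In this article, we prove by hand that the dimension is at most $8$ for every data set of Chen, Cheung \& Ng, which implies all of their upper bounds. The point is that, once two states are known to vote against a proposal, the requirement of two more opponents can be built into the population condition by capping the weights. A case distinction on the four largest states then gives the eight games, provided that the populations satisfy three linear inequalities (Theorem 1). Populations rounded to millions are enough to check these (Theorem 2).

\section{Notations and definitions}
Let $N=\{1,\ldots,n\}$. For a vector $a=(a_1,\ldots,a_n)$ and $S\subseteq N$, write $a(S)=\sum_{k\in S}a_k$.

\begin{definition}
A {\it simple game} on $N$ declares each subset of $N$ {\it winning} or {\it losing}, in such a way that $N$ wins, $\emptyset$ loses, and supersets of winning sets win. For $a_k\ge0$ and $0<q\le a(N)$, the {\it weighted game} $[q;a_1,\ldots,a_n]$ is the one in which $S$ wins exactly when $a(S)\ge q$.
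\end{definition}

\begin{definition}
A set wins in $v_1\wedge v_2$ if it wins in both games, and in $v_1\vee v_2$ if it wins in at least one. The {\it dimension} $\dim v$ is the least $d$ for which $v=v_1\wedge\cdots\wedge v_d$ with all $v_i$ weighted.
\end{definition}

It is easier to work with the players who vote against a proposal.

\begin{definition}
A set $B\subseteq N$ {\it blocks} $v$ if $N\setminus B$ loses in $v$. A {\it test} for $v$ is an inequality $a(B)>t$, with all $a_k\ge 0$ and $t\ge0$, such that every set $B$ satisfying it blocks $v$.
\end{definition}

{\it If there are $d$ tests for $v$ such that every blocking set satisfies at least one of them, then $\dim v\le d$.} To see this, discard any test which no set satisfies. Each remaining test says exactly that $N\setminus B$ loses in the weighted game $[a(N)-t;a_1,\ldots,a_n]$. So a set loses in $v$ if and only if it loses in one of these games, and $v$ is their intersection.

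\section{Data sets and the voting rule}
Number the $n$ member states so that their populations satisfy $w_1\ge\cdots\ge w_n>0$. Put $M=w(N)$ and $b=0.35M$. The Lisbon rule is
$$v_{EU}=[\lceil 0.55n\rceil;1,\ldots,1]\wedge v,$$
where
\begin{equation}\label{v}
v=[M-b;w_1,\ldots,w_n]\vee[n-3;1,\ldots,1].
\end{equation}
The two quotas on the number of states are $16$ and $25$ when $n=28$, and $15$ and $24$ when $n=27$. From (\ref{v}),
\begin{equation}\label{block}
B\mbox{ blocks }v\quad\Longleftrightarrow\quad w(B)>b\ \mbox{ and }\ |B|\ge4.
\end{equation}

We use the Eurostat figures in Tables 1--4 of Chen, Cheung \& Ng (2019). Only the seven largest states and the total will matter. They are listed in Table 1, whose last column gives bounds, in millions, that hold in all four years.

\begin{table}[ht]
\centering
\footnotesize
\caption{The seven largest EU populations}
\medskip
\begin{tabular}{lrrrrr}
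Country & 2014 & 2016 & 2017 & 2018 & Bound\\ \hline
Germany & 80,780,000 & 82,175,684 & 82,521,653 & 82,850,000 & $<83$\\
France & 65,856,609 & 66,730,453 & 66,989,083 & 67,221,943 & $<68$\\
UK & 64,308,261 & 65,382,556 & 65,808,573 & 66,238,007 & $<67$\\
Italy & 60,782,668 & 60,665,551 & 60,589,445 & 60,483,973 & $<61$\\
Spain & 46,507,760 & 46,440,099 & 46,527,039 & 46,659,302 & $<47$\\
Poland & 38,495,659 & 37,967,209 & 37,972,964 & 37,976,687 & $<39$\\
Romania & 19,942,642 & 19,760,314 & 19,644,350 & 19,523,621 & $<20$\\ \hline
All 28 & 507,416,607 & 510,277,177 & 511,521,686 & 512,710,966 & $>507$
\end{tabular}
\end{table}

\section{Realization of $v$ as an intersection of weighted games}
In this section, $n\ge6$, the weights $w_1\ge\cdots\ge w_n>0$ are arbitrary, and $b<M=w(N)$ is any number such that
\begin{equation}\label{hyp}
w_1+w_2<b,\qquad w_1+w_5+w_6\le b,\qquad w_2+w_4+w_5\le b.
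\end{equation}
We construct two kinds of tests for the game $v$ in (\ref{v}).

\begin{itemize}
\item[I)] Let $X\subseteq N$ be a set whose three heaviest members have total weight at most $b$. Then
$$w(B\cap X)>b$$
forces both $w(B)>b$ and $|B|\ge4$. By (\ref{block}), this is {\it a test satisfied by every blocking set contained in $X$}.

\item[II)] Let $P$ be a pair of players and let $r=b-w(P)$, which is positive by (\ref{hyp}). Cap the weights at $r$ by putting $c_k=\min(w_k,r)$. For every $C\subseteq N$,
\begin{equation}\label{cap}
c(C)>r\quad\Longleftrightarrow\quad w(C)>r\ \mbox{ and }\ |C|\ge2.
\end{equation}
The implication $\Rightarrow$ holds because $c_k\le w_k$ and $c_k\le r$. For the converse, if no member of $C$ has weight above $r$, then $c(C)=w(C)>r$. Otherwise one member contributes $r$ to $c(C)$, and a second contributes a positive amount.

Now consider the inequality
$$M\,|B\cap P|+c(B\setminus P)>2M+r.$$
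If $P\not\subseteq B$, it fails, since its left side is at most $2M$. If $P\subseteq B$, it reads $c(B\setminus P)>r$, which by (\ref{cap}) means $w(B)>b$ and $|B|\ge4$. So this is {\it a test satisfied by every blocking set containing $P$}.
\end{itemize}

Apply construction II to the four pairs, and construction I to the three sets, in the following case distinction. It covers every $B\subseteq N$.
\begin{itemize}
\item If $1\in B$, then $B$ contains one of the pairs $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, or is contained in $\{1,5,6,\ldots,n\}$.
\item If $1\notin B$, then $B$ contains the pair $\{2,3\}$, or is contained in $\{2,4,5,\ldots,n\}$ or in $\{3,4,5,\ldots,n\}$.
\end{itemize}
Construction I applies to these three sets by (\ref{hyp}) and $w_3\le w_2$. Every blocking set therefore satisfies one of seven tests, and we have proved the following.

\begin{theorem}
Let $n\ge6$, $w_1\ge\cdots\ge w_n>0$ and $b<w(N)$. If the three inequalities {\rm(\ref{hyp})} hold, then
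$$[w(N)-b;w_1,\ldots,w_n]\vee[n-3;1,\ldots,1]$$
has dimension at most $7$.
\end{theorem}

\section{Upper bound on the dimension of the EU system}
Since $\dim v_{EU}\le1+\dim v$, the next theorem follows from Theorem 1 once (\ref{hyp}) is verified for $b=0.35M$. We do this in Sections 5.1 and 5.2, using the last column of Table 1 and counting in millions.

\begin{theorem}
For each of the 2014, 2016, 2017 and 2018 data sets, with or without the UK, the dimension of $v_{EU}$ is at most $8$.
\end{theorem}

\subsection{The four data sets with the UK}
Here $b>0.35\cdot507>177$, whereas
\begin{align*}
w_1+w_2&<83+68=151,\\
w_1+w_5+w_6&<83+47+39=169,\\
w_2+w_4+w_5&<68+61+47=176.
\end{align*}

\subsection{The four data sets without the UK}
Players $1,\ldots,6$ are now Germany, France, Italy, Spain, Poland and Romania. Here $b>0.35\cdot(507-67)=154$, whereas
\begin{align*}
w_1+w_2&<83+68=151,\\
w_1+w_5+w_6&<83+39+20=142,\\
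w_2+w_4+w_5&<68+47+39=154.
\end{align*}
This completes the proof of Theorem 2. \qed

\subsection{Remarks}
None of the following is needed for the proof.

\medskip\noindent
{\bf Sharpness.} Kober \& Weltge (2021) proved that $\dim v_{EU}\ge8$ for the $28$ states and the 2014 data. With Theorem 2, this recovers the result of Ley, Merkert \& Strautz (2026) that the dimension for these data is exactly $8$.

\medskip\noindent
{\bf Sources of the ingredients.} As in Chen, Cheung \& Ng (2019), we keep the $55\%$ rule as a separate game and obtain further games by modifying the population weights. Ley, Merkert \& Strautz (2026) search among games in which only the weights of the larger states are modified, and observe that many of the weights found are zero or close to the populations. Our games have a similar shape. The large weight $M$ in construction II is the usual way of representing veto players. Capping coefficients at the right-hand side is a standard form of coefficient reduction for $0$--$1$ inequalities (on this subject see Bradley, Hammer \& Wolsey (1974)). It is normally used to leave the solutions unchanged. In (\ref{cap}) it is applied to a strict inequality, where it removes exactly the one-element solutions.

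\medskip\noindent
{\bf The identity of Chen, Cheung \& Ng.} Their bounds come from a general identity (their Theorem 1), which we recall with its proof for comparison. Let $v_1=[q;a_1,\ldots,a_n]$ and $v_2$ be weighted games, and let $\DD$ consist of the sets winning in $v_2$ but not in $v_1$. Assume that $\DD$ and $\TT=\bigcap_{S\in\DD}S$ are nonempty. For $k\in\TT$, obtain $v^k$ from $v_1$ by adding $u=q-\min_{S\in\DD}a(S)$ to $a_k$. Let $\FF$ consist of the maximal sets that win in every $v^k$ but lose in $v_1\vee v_2$, and let $v^S$ be the weighted game whose losing sets are the subsets of $S$. Then
$$v_1\vee v_2=\bigwedge_{k\in\TT}v^k\wedge\bigwedge_{S\in\FF}v^S.$$
Indeed, a set winning on the left lies in no $S\in\FF$, and it wins in each $v^k$ because it either wins in $v_1$ or belongs to $\DD$ and gains $u$. A set losing on the left either loses in some $v^k$ or lies in some $S\in\FF$.

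The identity gives a numerical bound only after $\DD$ and $\FF$ have been determined, and $\FF$ has $1348$ members in their computation without the UK. Section 4 replaces both the identity and this computation.

\section{Conclusion}
For positive populations satisfying (\ref{hyp}), the Lisbon rule is the intersection of at most eight weighted games: one counts states, three ignore some of the largest states, and four use capped populations. The bounds $24$, $25$ and $1362$ of Chen, Cheung \& Ng (2019) vary with the data, but the same eight formulas serve in all of their cases. For a new data set, the bound $8$ remains valid as long as the three inequalities in (\ref{hyp}) do.

\end{document}
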